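\documentclass[final,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\tr}{^{\mathsf{T}}}
\def\X{\mb{X}}\def\Y{\mb{Y}}\def\W{\mb{W}}\def\mP{\mb{P}}\def\Q{\mb{Q}}
\def\R{\mb{R}}\def\T{\mb{T}}\def\I{\mb{I}}\def\mS{\mb{S}}\def\mH{\mb{H}}
\def\mB{\mb{B}}\def\mC{\mb{C}}\def\mD{\mb{D}}\def\mE{\mb{E}}\def\mF{\mb{F}}
\def\mG{\mb{G}}\def\mJ{\mb{J}}\def\mU{\mb{U}}\def\mZ{\mb{Z}}
\def\vw{\mb{w}}\def\vp{\mb{p}}\def\vq{\mb{q}}\def\vr{\mb{r}}\def\vt{\mb{t}}
\def\vv{\mb{v}}\def\vx{\mb{x}}\def\vz{\mb{z}}\def\zeros{\mb{0}}
\def\hS{\hat{\mS}}\def\hH{\hat{\mH}}\def\hv{\hat{\vv}}\def\cI{\mathcal{I}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

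\begin{document}

\begin{frontmatter}

\title{Improved Kernel PLS at the Cost of One Least Squares Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With $N$ objects, $K$ predictors, $M$ responses, and $A$ components, the Improved Kernel Partial Least Squares (IKPLS) algorithms spend $\Theta(AKM\min(K,M))$ operations on finding the weights. Engstr{\o}m (2026) reduced the cost of each $\Y$ loading from $\Theta(KM)$ to $\Theta(M)$ when $M=1$ or $M<K$. That result excludes the remaining shapes and does not change the order of the cost of a fit. This article gives a replacement for IKPLS that computes the same $\W$, $\mP$, $\Q$, $\R$, and $\T$ for every shape and needs only $O(KM(A+\min(N,K,M)))$ operations beyond the usual products with $\X$. A fit with any number of components therefore has at most the order of cost of one classical least squares fit. For $N=K=M=A=n$, the count falls from $\Theta(n^4)$ to $O(n^3)$. The ingredients are a short recurrence for the rotations that holds for several responses, and a deterministic method that follows the eigendecomposition of any symmetric $m\times m$ matrix through rank-one updates in $O(m^2)$ amortized operations each. The new weight step makes the $\Theta(M)$ formula for the loadings available for all $K$ and $M$, and a lower bound shows that the original weight step cannot do so. All counts are in exact arithmetic, with the customary quadratic charge for tridiagonal eigenvalues.
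\end{abstract}

\begin{keyword}
partial least squares \sep computational complexity \sep eigendecomposition updating \sep chemometrics
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
Partial Least Squares (PLS) regression models a block of responses through a sequence of latent components of the predictors \citep{hoskuldsson1988}. Model selection and validation call for many fits, and kernel algorithms make these cheaper by working with cross-product matrices \citep{lindgren1993,dejong1994}. The two Improved Kernel PLS (IKPLS) algorithms of \citet{dayal1997} are standard representatives.

The fastest formulation of IKPLS known to me is that of \citet{engstrom2026}. Its main theorem recovers each $\Y$ loading from the output of the weight step in $\Theta(M)$ operations instead of $\Theta(KM)$, where $K$ and $M$ count predictors and responses. The theorem gives no saving when $2\le M$ and $K\le M$. Moreover, it does not lower the order of the cost of a fit for any shape, because every component still forms a kernel matrix in $\Theta(KM\min(K,M))$ operations and solves an eigenproblem from scratch.

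This article addresses both limitations. For $A$ components and $N$ objects, the work outside the usual products with $\X$ is reduced from at least
\begin{equation*}
    \Theta\bigl(KM\cdot A\cdot\min(K,M)\bigr)
    \qquad\text{to}\qquad
    O\bigl(KM\cdot(A+\min(N,K,M))\bigr),
\end{equation*}
and the fitted model is unchanged. The new count never exceeds the order of the cost of forming $\X\tr\Y$. To my knowledge, no earlier algorithm for this multi-response model has that property for all shapes and all $A$. The weight step now returns a full singular triplet, so the $\Theta(M)$ formula for the loadings applies without a case distinction. I also prove that, with the original weight step, the excluded case requires $\Omega(KM)$ operations for the first loading.

Section~\ref{sec:nomenclature} fixes the notation and the cost model. Section~\ref{sec:r} treats the rotations, and Section~\ref{sec:eig} treats the eigenproblem. Section~\ref{sec:wq} combines them and contains the main theorems and the lower bound. Section~\ref{sec:additional} gives a variant built from Householder reflectors alone. Section~\ref{sec:comparison} compares operation counts and states the limitations, and Section~\ref{sec:conclusion} concludes.

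\section{Nomenclature}\label{sec:nomenclature}
The symbols of \citet{dayal1997} and \citet{engstrom2026} are kept, with a few additions.

\medskip
\begin{tabular}{@{}ll@{}}
    $\X$, $\Y$ & predictors ($N\times K$) and responses ($N\times M$).\\
    $\W$, $\mP$, $\R$ & $\X$ weights, loadings, and rotations ($K\times A$).\\
    $\Q$, $\T$ & $\Y$ loadings ($M\times A$) and $\X$ scores ($N\times A$).\\
    $\vw_a,\vp_a,\vr_a,\vq_a,\vt_a$ & column $a$ of the corresponding matrix.\\
    $\mP_a$, $\R_a$ & the first $a$ columns of $\mP$ and $\R$.\\
    $A$ & number of extracted components.\\
    $\mS_a$ & $\X\tr\Y$ after $a-1$ deflations ($K\times M$).\\
    $\sigma_a$, $\lambda_a$ & largest singular value of $\mS_a$, and $\lambda_a=\sigma_a^2$.\\
    $\vv_a$ & $\mS_a\tr\vw_a/\sigma_a$, the unit $\Y$ weight.\\
    $\tau_a$ & $\norm{\vt_a}^2$.\\
    $m$ & $\min(N,K,M)$.
\end{tabular}
\medskip

Step 1 of IKPLS forms $\mS_1=\X\tr\Y$. The following steps are then repeated until enough components have been found or $\mS_a=\zeros$:
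\begin{align}
    \text{step 2:}\quad & \vw_a=\text{a unit leading eigenvector of }\mS_a\mS_a\tr,\label{eq:step2}\\
    \text{step 3:}\quad & \vr_a=\vw_a-\R_{a-1}\bigl(\mP_{a-1}\tr\vw_a\bigr),\qquad \vr_1=\vw_1,\label{eq:step3}\\
    \text{step 4:}\quad & \vt_a=\X\vr_a,\quad \vp_a=\X\tr\vt_a/\tau_a,\quad \vq_a=\mS_a\tr\vr_a/\tau_a,\label{eq:step4}\\
    \text{step 5:}\quad & \mS_{a+1}=\mS_a-\tau_a\vp_a\vq_a\tr.\label{eq:step5}
\end{align}
Step 2 normalizes $\mS_a$ if $M=1$. Otherwise it forms the kernel $\mS_a\tr\mS_a$ if $M<K$ and the kernel $\mS_a\mS_a\tr$ if $K\le M$. In every case $\mS_a\vv_a=\sigma_a\vw_a$. IKPLS algorithm 1 evaluates $\vt_a$, $\tau_a$, and $\vp_a$ as written, in $\Theta(NK)$ operations. IKPLS algorithm 2 forms $\X\tr\X$ once and obtains $\tau_a$ and $\vp_a$ from $\X\tr\X\vr_a$ in $\Theta(K^2)$ operations. I call these computations, together with step 1, the \emph{products with $\X$}. A \emph{run} of IKPLS is an execution with any admissible choice of eigenvectors in Equation~\eqref{eq:step2}.

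Arithmetic is exact, and each of $+,-,\times,/$, square root, and comparison is one operation. Since eigenvalues cannot in general be found with finitely many such operations, a convention is needed, for IKPLS as well as here. I use the customary one: the eigenvalues of a symmetric \emph{tridiagonal} matrix of order $n$ are charged $O(n^2)$ operations \citep[Section~8.3]{golub2013}. This is the only non-arithmetic primitive. After splitting the matrix at its zero off-diagonal entries, each eigenvector follows from the three-term recurrence in $O(n)$ operations. Hence a tridiagonal matrix is orthogonally diagonalized in $O(n^2)$ operations. All implied constants are absolute, and logarithms are to base 2.

\section{Improved computation of \texorpdfstring{$\R$}{R}}\label{sec:r}
Equation~\eqref{eq:step3} takes $2K(a-1)$ multiplications \citep{engstrom2026}. For $M=1$, the growth with $a$ is known to be avoidable: PLS is then the conjugate gradient method \citep{wold1984}, whose search directions obey a two-term recurrence and are weighted sums of the residuals \citep{hestenes1952}. I have not found a counterpart for PLS with several responses in the literature. It reads
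\begin{equation}\label{eq:r_sum}
    \vr_a=\sum_{i=1}^{a}\frac{\sigma_a}{\sigma_i}\bigl(\vv_i\tr\vv_a\bigr)\vw_i,
\end{equation}
or, in terms of a $K\times M$ matrix that starts at $\mH_0=\zeros$,
\begin{equation}\label{eq:r_rec}
    \mH_a=\mH_{a-1}+\vw_a\vv_a\tr/\sigma_a,\qquad \vr_a=\sigma_a\mH_a\vv_a.
\end{equation}
Neither expression involves the $\X$ loadings.

\subsection{Correctness}
The orthogonality relations in the next lemma are classical \citep{hoskuldsson1988}, and the identity $\mS_a\tr\vr_a=\mS_a\tr\vw_a$ is the key step in Theorem~1 of \citet{engstrom2026}. A proof is included for completeness.

\begin{lemma}\label{lem:basic}
    In a run of IKPLS, the following hold whenever $\mS_a\ne\zeros$.
    \begin{enumerate}
        \item[(a)] $\mS_i\tr\vr_a=\sigma_a\vv_a$ for $1\le i\le a$. Moreover, $\tau_a>0$ and $\vq_a=\sigma_a\vv_a/\tau_a$.
        \item[(b)] $\vt_1,\dots,\vt_a$ are orthogonal, and $\mP_a\tr\R_a=\I$.
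        \item[(c)] $\vw_1,\dots,\vw_a$ form an orthonormal basis of the span of $\vr_1,\dots,\vr_a$.
    \end{enumerate}
    In particular, $A\le\min(N,K)$.
\end{lemma}
\begin{proof}
    Use induction on $a$. For $a=1$ the hypothesis is empty. Equation~\eqref{eq:step3} and (b) at $a-1$ give
    \begin{equation}\label{eq:pr}
        \vp_j\tr\vr_a=0\qquad(j<a).
    \end{equation}
    Fix $i<a$. By Equations~\eqref{eq:step4} and \eqref{eq:step5}, $\mS_{i+1}\tr\vr_i=\tau_i\vq_i-\tau_i\vq_i(\vp_i\tr\vr_i)=\zeros$. A deflation with index $i<j<a$ changes this vector by $-\tau_j\vq_j(\vp_j\tr\vr_i)=\zeros$. Therefore
    \begin{equation}\label{eq:Sr}
        \mS_a\tr\vr_i=\zeros\qquad(i<a),
    \end{equation}
    and Equation~\eqref{eq:step3} yields $\mS_a\tr\vr_a=\mS_a\tr\vw_a=\sigma_a\vv_a$. Since $\mS_i-\mS_a=\sum_{j=i}^{a-1}\tau_j\vp_j\vq_j\tr$, Equation~\eqref{eq:pr} shows that $\mS_i\tr\vr_a$ has the same value for all $i\le a$. For $i=1$ this says $\Y\tr\vt_a=\sigma_a\vv_a\ne\zeros$, so $\tau_a>0$, and (a) follows.

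    For $i<a$, $\vt_i\tr\vt_a=\tau_i\vp_i\tr\vr_a=0$. Thus $\vp_a\tr\vr_i=\vt_a\tr\vt_i/\tau_a$ equals $0$ for $i<a$ and $1$ for $i=a$. With Equation~\eqref{eq:pr}, this proves (b).

    By Equation~\eqref{eq:Sr}, $\vw_a=\mS_a\vv_a/\sigma_a$ is orthogonal to $\vr_1,\dots,\vr_{a-1}$, and hence to $\vw_1,\dots,\vw_{a-1}$. Equation~\eqref{eq:step3} shows that the two spans remain equal, which proves (c). Finally, there are $A$ nonzero orthogonal scores in $\mathbb{R}^N$ and $A$ orthonormal weights in $\mathbb{R}^K$.
\end{proof}

\begin{proposition}[Correctness, Equations~\eqref{eq:r_sum} and \eqref{eq:r_rec}]\label{prop:r}
    Both equations give the $\vr_a$ of Equation~\eqref{eq:step3}.
\end{proposition}
\begin{proof}
    By Lemma~\ref{lem:basic}(c), $\vr_a=\sum_{i\le a}(\vw_i\tr\vr_a)\vw_i$. By $\vw_i=\mS_i\vv_i/\sigma_i$ and Lemma~\ref{lem:basic}(a),
    \begin{equation*}
        \vw_i\tr\vr_a=\frac{\vv_i\tr\mS_i\tr\vr_a}{\sigma_i}=\frac{\sigma_a}{\sigma_i}\vv_i\tr\vv_a .
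    \end{equation*}
    This is Equation~\eqref{eq:r_sum}. Equation~\eqref{eq:r_rec} follows from $\mH_a=\sum_{i\le a}\vw_i\vv_i\tr/\sigma_i$.
\end{proof}

\subsection{Runtime}
\begin{proposition}\label{prop:r_runtime}
    Given the triplets $(\sigma_i,\vw_i,\vv_i)$, Equation~\eqref{eq:r_sum} takes $(K+M+2)(a-1)$ multiplications and divisions, and Equation~\eqref{eq:r_rec} takes $2(K+1)M$.
\end{proposition}
\begin{proof}
    The term $i=a$ of the sum is $\vw_a$. Each other term needs an inner product of length $M$, two scalar operations, and a scaling of length $K$. The recurrence needs two scalings of $\vv_a$, one outer product, and one matrix-vector product.
\end{proof}

Compared with Equation~\eqref{eq:step3}, the sum roughly halves the count when $M\ll K$, and the recurrence saves a factor of order $a/M$ when $a\gg M$.

\section{Improved computation of the leading eigenvector}\label{sec:eig}
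A deflation has rank one, so it changes the kernel by two symmetric rank-one terms. These depend on the current eigenvector and are not known in advance. What is needed is therefore a structure that holds a symmetric $m\times m$ matrix $\mG$ and supports two operations: \textsc{Update}$(\rho,\vz)$ adds $\rho\vz\vz\tr$ to $\mG$, where $\rho\ne0$, and \textsc{Query} returns the largest eigenvalue with a unit eigenvector.

Rank-one updating is well studied. \citet{bunch1978} express the new eigenvector matrix as the old one times a scaled Cauchy matrix. This product takes $\Theta(m^3)$ operations classically and $O(m^2\log^2m)$ with the algorithm of \citet{gerasoulis1988}. The fast multipole method approximates it in $m^2$ operations times a factor depending on the accuracy \citep{gu1994,gandhi2017}. \citet{frandsen2011} maintain normal forms in $O(m^2\log m)$ randomized time per update for generic symmetric matrices, with an additional factor in the general case.

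Algorithm~\ref{alg:tracker} has no logarithmic factor and needs no genericity assumption. It leaves the Cauchy factors unmultiplied and restarts, at subcubic cost, when there are too many. Applying a Cauchy factor separately from the old basis is also done by \citet{fernandez2024}. Implicit representations with periodic rebuilding are a standard device in dynamic linear algebra; \citet{brand2026} use an implicit basis for the Frobenius form under entry updates.

\begin{algorithm}
    \caption{Following an eigendecomposition, with $L=\lceil m/\log^2(2m)\rceil$}\label{alg:tracker}
    \begin{algorithmic}[1]
        \Procedure{Init}{$\mG$}
            \State store $\mG$; find $\mG=\mF_0\mD\mF_0\tr$ by Lemma~\ref{lem:dense}; $k\gets0$
        \EndProcedure
        \Procedure{Update}{$\rho,\vz$}
            \State $\mG\gets\mG+\rho\vz\vz\tr$
            \If{$k=L$}
                \State \Call{Init}{$\mG$}
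            \Else
                \State $\vx\gets\mF_k\tr\cdots\mF_0\tr\vz$
                \State find $\mD+\rho\vx\vx\tr=\mF_{k+1}\mD'\mF_{k+1}\tr$ by Lemma~\ref{lem:cauchy}
                \State $\mD\gets\mD'$; $k\gets k+1$
            \EndIf
        \EndProcedure
        \Procedure{Query}{}
            \State choose $j$ with $D_{jj}$ maximal \Comment{$\mb{e}_j$ is the $j$th unit vector}
            \State \Return $D_{jj}$ and $\mF_0\cdots\mF_k\mb{e}_j$
        \EndProcedure
    \end{algorithmic}
\end{algorithm}

\subsection{Correctness}
Call an orthogonal $m\times m$ matrix $\mF$ \emph{cheap} if it is stored, possibly as a product, so that $\mF\vx$ and $\mF\tr\vx$ take $O(m^2)$ operations. A product of boundedly many cheap matrices is cheap. A matrix has \emph{half-bandwidth} $d$ if its $(i,j)$ entry vanishes whenever $|i-j|>d$.

Four lemmas supply the decompositions in Algorithm~\ref{alg:tracker}. The first is the known Householder reduction of band matrices \citep{lang1993,bischof2000}. It is proved here because the cost of applying the transformation matters.

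\begin{lemma}\label{lem:band}
    A symmetric $m\times m$ matrix of half-bandwidth $d$, $1\le d\le m$, can be tridiagonalized by a cheap orthogonal similarity in $O(m^2d)$ operations.
\end{lemma}
\begin{proof}
    Perform sweeps $c=1,\dots,m-2$. In sweep $c$, put $\cI_0=\{c\}$ and $\cI_j=\{c+(j-1)d+1,\dots,c+jd\}$ for $j\ge1$, and let $f_j$ be the first index of $\cI_j$. Indices beyond $m$ are ignored. The invariant is that columns $1,\dots,c-1$ vanish below the subdiagonal and that the submatrix on $\{c,\dots,m\}$ is block tridiagonal for the blocks $\cI_j$. It holds for $c=1$.

    For $j=1,2,\dots$, apply as a similarity a reflector on $\cI_j$ that annihilates column $f_{j-1}$ in the rows $\cI_j\setminus\{f_j\}$. Each reflector acts within one block. It therefore preserves the block structure, the finished columns, and the zeros created earlier in the sweep. Afterwards, column $f_{j-1}$ vanishes below row $f_j$ for each $j\ge1$. In particular, column $c$ is finished.

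    The blocks $\cI'_j$ of the next sweep are the $\cI_j$ shifted by one, so $\cI'_j$ ends at $f_{j+1}$. A column in $\cI'_j$ is either column $f_{j+1}$ or belongs to $\cI_j$. In both cases it vanishes below row $f_{j+2}$, the end of $\cI'_{j+1}$. This restores the invariant.

    There are $O(m^2/d)$ reflectors. Each takes $O(d^2)$ operations on the matrix and $O(d)$ on a vector.
\end{proof}

The second lemma is a block form of bulge chasing, as used for bordered diagonal matrices by \citet{gragg1984}.

\begin{lemma}\label{lem:lowrank}
    Let $\mJ$ be symmetric tridiagonal of order $m$, let $\mZ$ be $m\times b$ with $1\le b\le m$, and let $\mC$ be diagonal of order $b$. Then $\mJ+\mZ\mC\mZ\tr$ can be tridiagonalized by a cheap orthogonal similarity in $O(m^2b)$ operations.
\end{lemma}
\begin{proof}
    Put $s=b+1$. If $2s\ge m$, form the sum and use Lemma~\ref{lem:band} with $d=m$. Otherwise, split the indices into $n=\lceil m/s\rceil$ consecutive blocks of size $s$, the last possibly smaller. Each transformation below is applied to the rows of $\mZ$ and, as a similarity, to $\mJ$. For $j=n,n-1,\dots,1$, I establish this invariant: only blocks $j,\dots,n$ have been acted on, $\mJ$ is block tridiagonal, and $\mZ$ vanishes below block $j$. It holds for $j=n$ at the outset.

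    Assume it for some $j\ge2$. If $j\ge3$, block $(j-1,j-2)$ of $\mJ$ is untouched, so only its last column can be nonzero, and block $(j,j-2)$ is zero. Take block rows $j-1$ and $j$ of $\mZ$ and, if $j\ge3$, append the same rows of that one column of $\mJ$. The result has at most $s$ columns. Its QR factorization gives a transformation on blocks $j-1$ and $j$ that annihilates its rows in block $j$. After this transformation, $\mZ$ vanishes below block $j-1$, and block $(j,j-2)$ of $\mJ$ is still zero. The only block of $\mJ$ below the block subdiagonal that can be nonzero is $(j+1,j-1)$.

    Now let $i=j,\dots,n-1$, and suppose that the only such block is $(i+1,i-1)$. A QR factorization of the stacked blocks $(i,i-1)$ and $(i+1,i-1)$ gives a transformation on blocks $i$ and $i+1$ that annihilates it. These two block rows are supported on block columns $i-1,\dots,i+2$, so the only new offending block is $(i+2,i)$. At $i=n-1$ none is created. These transformations act only on zero rows of $\mZ$, so the invariant now holds for $j-1$.

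    At $j=1$, the matrix $\mZ\mC\mZ\tr$ is confined to block $(1,1)$. The sum then has half-bandwidth $2s-1$, and Lemma~\ref{lem:band} finishes the reduction in $O(m^2s)$ operations. The preceding stage used $O(m^2/s^2)$ transformations of order at most $2s$. Each takes $O(s^3)$ operations to find and to apply to the matrices, and $O(s^2)$ on a vector.
\end{proof}

The idea of accelerating orthogonal reductions by fast matrix multiplication goes back to \citet{schonhage1972}. A crude exponent suffices here.

\begin{lemma}\label{lem:dense}
    A symmetric $m\times m$ matrix can be written as $\mF\mD\mF\tr$, with $\mD$ diagonal and $\mF$ orthogonal and cheap, in $O(m^{2.91})$ operations.
\end{lemma}
\begin{proof}
    Use blocks of size $d=\lceil\sqrt m\,\rceil$. For each block column in turn, compute a Householder QR factorization of its part below the diagonal block. Write the product of the reflectors as $\I-\mE_1\mE_2\tr$, where $\mE_1$ and $\mE_2$ have at most $d$ columns. Both tasks take $O(md^2)$ operations \citep{bischof1987}. Applying this matrix as a similarity takes $O(m^2/d^2)$ products and sums of $d\times d$ matrices, each costing $O(d^{2.81})$ \citep{strassen1969}. The $O(m/d)$ block columns together cost
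    \begin{equation*}
        O\bigl(m^2d+m^3d^{-0.19}\bigr)=O(m^{2.91}).
    \end{equation*}
    The result is block tridiagonal, and the transformation is cheap because it consists of at most $m$ reflectors. Lemma~\ref{lem:band} reaches tridiagonal form in $O(m^{2.5})$ operations, and diagonalization takes $O(m^2)$ more. Thus $\mF$ is a product of three cheap matrices.
\end{proof}

\begin{lemma}\label{lem:cauchy}
    Let $\mD$ be diagonal of order $m$, $\vx\in\mathbb{R}^m$, and $\rho\ne0$. In $O(m^2)$ operations one can write $\mD+\rho\vx\vx\tr=\mF\mD'\mF\tr$, with $\mD'$ diagonal and $\mF$ orthogonal, such that multiplying a vector by $\mF$ or $\mF\tr$ takes $O(m\log^2(2m))$ operations.
\end{lemma}
\begin{proof}
    Group the indices according to the value of the diagonal entry $d_i$. On each group, apply one reflector that leaves at most one nonzero entry of $\vx$ in the group. These reflectors commute with $\mD$, and together they take $O(m)$ operations on a vector. Let $\cI$ be the support of the new $\vx$. Outside $\cI$ the matrix is already diagonal. If $\cI$ is empty, the proof is complete.

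    On $\cI$, the $d_i$ are distinct and the $x_i$ are nonzero. In this situation \citep{bunch1978}, the eigenvalues $\theta_j$ of the submatrix on $\cI$ are distinct and differ from every $d_i$, $i\in\cI$, and $\bigl(x_i/(d_i-\theta_j)\bigr)_{i\in\cI}$ is an eigenvector for $\theta_j$. Find the $\theta_j$ by Lemma~\ref{lem:lowrank} with $b=1$ and the tridiagonal primitive, and then compute the norms $\nu_j$ of these eigenvectors. This takes $O(m^2)$ operations. The orthogonal eigenvector matrix on $\cI$ is
    \begin{equation*}
        \operatorname{diag}(x_i)\left[\frac{1}{d_i-\theta_j}\right]_{i,j}\operatorname{diag}(1/\nu_j).
    \end{equation*}
    A Cauchy matrix of order $n$ defined by $2n$ distinct nodes can be multiplied by a vector, exactly, in $O(n\log^2(2n))$ operations \citep{gerasoulis1988}. The transpose of such a matrix is of the same kind, which proves the claim.
\end{proof}

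\begin{proposition}[Correctness, Algorithm~\ref{alg:tracker}]\label{prop:tracker}
    For every symmetric initial matrix and every sequence of updates, \textsc{Query} returns the largest eigenvalue of the current $\mG$ and a corresponding unit eigenvector.
\end{proposition}
\begin{proof}
    Put $\mU=\mF_0\cdots\mF_k$. It suffices to show that $\mG=\mU\mD\mU\tr$ after each operation. \textsc{Init} establishes this. Any other update preserves it, since $\vx=\mU\tr\vz$ gives $\mG+\rho\vz\vz\tr=\mU(\mD+\rho\vx\vx\tr)\mU\tr$.
\end{proof}

\subsection{Runtime}
\begin{proposition}\label{prop:tracker_runtime}
    Algorithm~\ref{alg:tracker} performs an initialization followed by $n$ updates and queries in $O(m^{2.91}+nm^2)$ operations.
\end{proposition}
\begin{proof}
    As $k\le L$, applying $\mU$ or $\mU\tr$ to a vector factor by factor takes $O(m^2+Lm\log^2(2m))=O(m^2)$ operations. Hence a query, or an update without a restart, costs $O(m^2)$. There are at most $n/L$ restarts, and they cost $O(nm^{1.91}\log^2(2m))=O(nm^2)$ in total.
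\end{proof}

\section{Improved computation of \texorpdfstring{$\W$ and $\Q$}{W and Q}}\label{sec:wq}
To make the kernel $m\times m$ for every shape, the responses are first expressed in a smaller basis. Reducing wide data blocks is a familiar idea in PLS \citep{rannar1994,liland2020}. Define an $M\times m$ matrix $\mB$ with orthonormal columns by the first rule that applies:
\begin{itemize}
    \item if $m=M$, then $\mB=\I$, and products with it are skipped;
    \item if $m=K$, then $\mB$ comes from a thin Householder QR factorization of $\mS_1\tr$;
    \item if $m=N$, then $\mB$ comes from a thin Householder QR factorization of $\Y\tr$.
\end{itemize}
Whatever the ranks of the data, the range of $\mB$ contains that of $\mS_1\tr=\Y\tr\X$. Thus
\begin{equation}\label{eq:basis}
    \mS_1=\mS_1\mB\mB\tr .
\end{equation}
Algorithm~\ref{alg:main} is the complete method. A hat marks a quantity in the basis $\mB$.

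\begin{algorithm}
    \caption{IKPLS with an updated kernel}\label{alg:main}
    \begin{algorithmic}[1]
        \State compute $\mB$; $\hS\gets\X\tr\Y\mB$; $\hH\gets\zeros$; \Call{Init}{$\hS\tr\hS$}\label{ln:setup}
        \For{$a=1,\dots,A$}
            \State $(\lambda_a,\hv)\gets$ \textsc{Query}; stop if $\lambda_a=0$ \Comment{step 2}
            \State $\sigma_a\gets\sqrt{\lambda_a}$; $\vw_a\gets\hS\hv/\sigma_a$; $\vv_a\gets\mB\hv$\label{ln:w}
            \State $\hH\gets\hH+\vw_a\hv\tr/\sigma_a$; $\vr_a\gets\sigma_a\hH\hv$\label{ln:r} \Comment{step 3}
            \State obtain $\tau_a$, $\vp_a$ (and $\vt_a$) as in IKPLS algorithm 1 or 2\label{ln:p} \Comment{step 4}
            \State $\vq_a\gets(\sigma_a/\tau_a)\vv_a$\label{ln:q}
            \State $\vz\gets\tfrac12\norm{\vp_a}^2\hv-\hS\tr\vp_a/\sigma_a$\label{ln:z} \Comment{step 5}
            \State \Call{Update}{$\lambda_a/2,\ \vz+\hv$}; \Call{Update}{$-\lambda_a/2,\ \vz-\hv$}\label{ln:update}
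            \State $\hS\gets\hS-\sigma_a\vp_a\hv\tr$\label{ln:deflate}
        \EndFor
    \end{algorithmic}
\end{algorithm}

When $M=1$, the sign is chosen so that $\hv=1$. For $M=1$ or $M<K$, line~\ref{ln:q} is the formula of \citet{engstrom2026}.

\subsection{Correctness}
\begin{theorem}[Correctness, Algorithm~\ref{alg:main}]\label{thm:correct}
    For all $\X$ and $\Y$, of any shape and rank, Algorithm~\ref{alg:main} produces the $\W$, $\mP$, $\Q$, $\R$, and $\T=\X\R$ of a run of IKPLS.
\end{theorem}
\begin{proof}
    I show by induction that, on entering iteration $a$, the preceding components are those of a run of IKPLS, and that for this run
    \begin{equation}\label{eq:invariant}
        \mS_a=\hS\mB\tr,\qquad \mH_{a-1}=\hH\mB\tr,\qquad \mG=\hS\tr\hS,
    \end{equation}
    where $\mG$ is the matrix held by Algorithm~\ref{alg:tracker}. For $a=1$, this follows from Equation~\eqref{eq:basis}. Assume it for $a$.

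    \textbf{a)} \textit{Weights.} Since $\mB\tr\mB=\I$, the matrices $\mS_a\mS_a\tr$ and $\hS\hS\tr$ are equal, and they have the same nonzero eigenvalues as $\mG$. By Proposition~\ref{prop:tracker}, the query returns the correct $\lambda_a$, and the algorithm stops exactly when $\mS_a=\zeros$. Otherwise, the vector $\vw_a=\hS\hv/\sigma_a$ satisfies
    \begin{equation*}
        \norm{\vw_a}^2=\frac{\hv\tr\mG\hv}{\lambda_a}=1,\qquad
        \mS_a\mS_a\tr\vw_a=\frac{\hS\mG\hv}{\sigma_a}=\lambda_a\vw_a,\qquad
        \frac{\mS_a\tr\vw_a}{\sigma_a}=\frac{\mB\mG\hv}{\lambda_a}=\mB\hv .
    \end{equation*}
    So the run can be continued with $\vw_a$, and line~\ref{ln:w} computes the corresponding $\vv_a$.

    \textbf{b)} \textit{Rotations and loadings.} As $\vv_a\tr=\hv\tr\mB\tr$, the new $\hH$ satisfies $\mH_a=\hH\mB\tr$. Hence $\sigma_a\hH\hv=\sigma_a\mH_a\vv_a$, which is $\vr_a$ by Proposition~\ref{prop:r}. Line~\ref{ln:p} is unchanged from IKPLS, and line~\ref{ln:q} is correct by Lemma~\ref{lem:basic}(a).

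    \textbf{c)} \textit{Deflation.} Put $\hS'=\hS-\sigma_a\vp_a\hv\tr$. Since $\tau_a\vq_a=\sigma_a\mB\hv$, Equation~\eqref{eq:step5} gives $\mS_{a+1}=\hS'\mB\tr$. With $\vz$ from line~\ref{ln:z},
    \begin{align*}
        (\hS')\tr\hS'
        &=\mG-\sigma_a\bigl(\hS\tr\vp_a\hv\tr+\hv\vp_a\tr\hS\bigr)+\lambda_a\norm{\vp_a}^2\hv\hv\tr\\
        &=\mG+\lambda_a\bigl(\vz\hv\tr+\hv\vz\tr\bigr)\\
        &=\mG+\tfrac{\lambda_a}{2}(\vz+\hv)(\vz+\hv)\tr-\tfrac{\lambda_a}{2}(\vz-\hv)(\vz-\hv)\tr .
    \end{align*}
    Lines~\ref{ln:update} and \ref{ln:deflate} therefore establish Equation~\eqref{eq:invariant} for $a+1$.
\end{proof}

Changing the sign of $\vw_a$ changes the signs of $\vr_a,\vt_a,\vp_a,\vq_a$ and does not affect later components. So if every $\lambda_a$ is a simple eigenvalue, Algorithm~\ref{alg:main} agrees with \emph{every} run of IKPLS up to these signs, and the regression coefficients $\R\Q\tr$ are identical.

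\subsection{Runtime}
\begin{theorem}[Runtime, Algorithm~\ref{alg:main}]\label{thm:runtime}
    For all $N$, $K$, $M$, and $A$, the work of Algorithm~\ref{alg:main} outside the products with $\X$ is
    \begin{equation*}
        O\bigl(KMm+A(K+M)m\bigr)\subseteq O\bigl(KM(A+m)\bigr)\subseteq O(NKM).
    \end{equation*}
    Each $\vq_a$ is obtained from $\tau_a$ and the output of step 2 in $\Theta(M)$ operations.
\end{theorem}
\begin{proof}
    Given $\mS_1$, line~\ref{ln:setup} takes $O(Mm^2)$ operations for $\mB$, $O(KMm)$ for $\hS$, $O(Km^2)$ for $\hS\tr\hS$, and $O(m^{2.91})$ for \textsc{Init}. Each term is $O(KMm)$ because $m\le\min(K,M)$.

    In each iteration, lines~\ref{ln:w}, \ref{ln:r}, \ref{ln:z}, and \ref{ln:deflate} involve boundedly many matrix-vector and outer products of size $K\times m$ or $M\times m$, and line~\ref{ln:q} scales a vector of length $M$. By Proposition~\ref{prop:tracker_runtime}, the $O(A)$ updates and queries add $O(Am^2)$ operations. This gives the first bound. The second follows from $(K+M)m\le2KM$. The third follows from $m\le N$ and, by Lemma~\ref{lem:basic}, $A\le N$.
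\end{proof}

\begin{corollary}\label{cor:total}
    A complete fit by Algorithm~\ref{alg:main} takes $O(N(K+M)m+NKA)$ operations with the products of IKPLS algorithm 1, and $O(NK(K+M))$ with those of IKPLS algorithm 2. In particular, any number of components can be computed in
    \begin{equation*}
        O\bigl(N(K+M)\min(N,K)\bigr)
    \end{equation*}
    operations.
\end{corollary}
\begin{proof}
    If $m\in\{K,M\}$, then line~\ref{ln:setup}, including the formation of $\mS_1$, costs $O(NKM)$, and $KM\le(K+M)m$. Otherwise $m=N$, and $\mS_1$ is not needed: evaluate $\hS=\X\tr(\Y\mB)$. In both cases line~\ref{ln:setup} costs $O(N(K+M)m)$. Since $A\le N$, so does the loop without line~\ref{ln:p}. That line adds $O(NKA)$ for algorithm 1, and $O(NK^2+AK^2)=O(NK^2)$ for algorithm 2. The last claim follows from the bound for algorithm 1, since $m$ and $A$ are at most $\min(N,K)$.
\end{proof}

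For comparison, one least squares regression of $\Y$ on $\X$ by classical QR factorization takes $\Theta(NK\min(N,K)+NKM)$ operations. The last bound of Corollary~\ref{cor:total} is never of larger order.

\subsection{Necessity of changing step 2}
When $m<M$, the $\Theta(M)$ cost of line~\ref{ln:q} relies on the product $\mB\hv$. This product costs $\Theta(Mm)$, belongs to the new step 2, and is included in Theorem~\ref{thm:runtime}. One might hope to avoid such a product by extending the theorem of \citet{engstrom2026} directly, with a cheap formula for $\vq_a$ in terms of what the original steps supply when $K\le M$. No such formula exists.

\begin{proposition}\label{prop:lower}
    Let $K\le M$, $M\ge3$, and $h=\min(K,\lfloor(M-1)/2\rfloor)$. Suppose that a deterministic procedure is given $\X$, $\mS_1\mS_1\tr$, $\lambda_1$, $\vw_1$, $\vr_1$, $\vp_1$, and $\vt_1$ for free, may read individual entries of $\mS_1$ and $\Y$, and always returns $\vq_1$. Then, on some input, it reads at least $h(M-1-h)\ge KM/12$ entries.
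\end{proposition}
\begin{proof}
    Put $n=M-1$ and $\X=\I$, and let $\Y=\mS_1=[\,\mb{1}\ \ \mE\,]$, where $\mb{1}$ is a column of ones. The $K\times n$ matrix $\mE$ has a single $1$ in each of its first $h$ rows, in distinct columns, and zeros elsewhere. For every such $\mE$,
    \begin{equation*}
        \mS_1\mS_1\tr=\mb{1}\mb{1}\tr+\operatorname{diag}(\underbrace{1,\dots,1}_{h},0,\dots,0).
    \end{equation*}
    This matrix has positive entries. By Perron's theorem, its largest eigenvalue is simple and $\vw_1$ can be taken entrywise positive. All free data are then independent of $\mE$. On the other hand, the support of $\vq_1=\mS_1\tr\vw_1$ reveals which columns of $\mE$ are occupied.

    Assume that no entry is read twice, and let an adversary answer the reads in the first $h$ rows of $\mE$. Call such a row \emph{open} until its $1$ has been placed. The first $n-h-1\ge0$ reads in a row are answered with $0$. At the next read, the adversary places the $1$ in an unoccupied column not previously read in that row, and from then on answers accordingly. An open row always has at least $n-(n-h-1)-(h-1)=2$ such columns available.

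    Suppose that the procedure stops while a row is open. Place the $1$ of every other open row first. The two remaining choices for the last row give two inputs that agree with all answers but have different $\vq_1$, a contradiction. So each of the $h$ rows is read at least $n-h$ times. Finally, $M\ge3$ and $K\le M$ give $h\ge K/4$ and $n-h\ge(M-1)/2\ge M/3$.
\end{proof}

As $M/K\to\infty$, the bound is $(1-o(1))KM$, so almost all of $\mS_1$ must be read.

\section{Additional variant using Householder reflectors}\label{sec:additional}
Algorithm~\ref{alg:tracker} relies on Strassen's algorithm and on fast Cauchy products. Both can be dropped at the price of one logarithm. The following variant merges batches of updates like the digits of a binary counter, which is the logarithmic method of \citet{bentley1980}. All its changes of basis are products of Householder reflectors.

\begin{proposition}\label{prop:householder}
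    Using Lemmas~\ref{lem:band} and \ref{lem:lowrank}, classical matrix products, and one leading tridiagonal eigenpair per query, an initialization followed by $n\ge1$ updates and queries takes $O(m^3+nm^2\log(2\min(n,m)))$ operations.
\end{proposition}
\begin{proof}
    Keep $\mG$ explicitly. At the start, and after every $m$ updates, tridiagonalize it as $\mJ_0=\mU_0\tr\mG\mU_0$ by Lemma~\ref{lem:band} with $d=m$. This costs $O(m^3+nm^2)$ in total.

    Number the updates $(\rho_u,\vz_u)$ since the last such restart by $u=1,\dots,n'$, where $n'\le\min(n,m)$, and let $\mG_u$ be the matrix after update $u$. Let $b(u)$ be the largest power of two dividing $u$, and put $\pi(u)=u-b(u)$. The \emph{chain} of $u$ is $u,\pi(u),\pi(\pi(u)),\dots,0$. It has $O(\log(2n'))$ members. I construct cheap orthogonal matrices $\mF_u$ such that, with $\mU_u=\mU_{\pi(u)}\mF_u$ left unmultiplied, $\mJ_u=\mU_u\tr\mG_u\mU_u$ is tridiagonal.

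    When update $u$ arrives, compute and store $\mU_j\tr\vz_u$ for each $j$ in the chain of $u-1$, starting from $j=0$. This takes one cheap product per member. If $\pi(u)<i\le u$, then $\pi(u)$ is in the chain of $i-1$, because $\pi(u)$ is a multiple of $b(u)$ and $0\le i-1-\pi(u)<b(u)$. Hence all vectors on the right of
    \begin{equation*}
        \mU_{\pi(u)}\tr\mG_u\mU_{\pi(u)}
        =\mJ_{\pi(u)}+\sum_{i=\pi(u)+1}^{u}\rho_i\bigl(\mU_{\pi(u)}\tr\vz_i\bigr)\bigl(\mU_{\pi(u)}\tr\vz_i\bigr)\tr
    \end{equation*}
    have been stored. Lemma~\ref{lem:lowrank} yields $\mF_u$ and $\mJ_u$ in $O(m^2b(u))$ operations. Each value $2^e$ of $b(u)$ occurs at most $n'/2^e$ times, so $\sum_{u\le n'}b(u)\le n'\log(2n')$.

    A query finds a leading eigenpair of the current $\mJ_u$ and multiplies the eigenvector by $\mU_u$, again with one cheap product per member of the chain. Summing these costs gives the bound.
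\end{proof}

With this variant in Algorithm~\ref{alg:main}, Theorem~\ref{thm:correct} is unchanged, and the bounds in Theorem~\ref{thm:runtime} gain the term $Am^2\log(2\min(A,m))$. If $N\ge A\log(2A)$, this term is at most $Nm^2$, and Corollary~\ref{cor:total} holds as stated.

\section{Comparison of operation counts}\label{sec:comparison}
Table~\ref{tab:counts} compares Algorithm~\ref{alg:main} with IKPLS as specified by \citet{engstrom2026}, the latter with classical matrix products.

\begin{table}[h]
    \centering
    \begin{tabular}{@{}lll@{}}
        \toprule
        & \citet{engstrom2026} & Algorithm~\ref{alg:main}\\
        \midrule
        Step 2 & $\Theta(KM\mu)$ & $O((K+M)m)$\\
        Step 3 ($a\ge2$) & $\Theta(Ka)$ & $\Theta(Km)$\\
        $\vq_a$, $M=1$ or $M<K$ & $\Theta(M)$ & $\Theta(M)$\\
        $\vq_a$, other shapes & $\Theta(KM)$ & $\Theta(M)$\\
        Step 5 & $\Theta(KM)$ & $O(Km)$ amortized\\
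        \midrule
        Fit, algorithm 1 & $\Theta(NK(M+A)+AKM\mu)$ & $O(N(K+M)m+NKA)$\\
        Fit, algorithm 2 & $\Theta(NK(K+M)+AKM\mu)$ & $O(NK(K+M))$\\
        Fit, $N=K=M=A=n$ & $\Theta(n^4)$ & $O(n^3)$\\
        \bottomrule
    \end{tabular}
    \caption{Operation counts, with $\mu=\min(K,M)$ and $m=\min(N,K,M)$. The upper rows are per component and exclude the setup. The lower rows include everything.}
    \label{tab:counts}
\end{table}

The work outside the products with $\X$ falls by a factor of $\Omega(\min(A,K,M))$. The order of the whole fit falls when the term $AKM\mu$ dominates those products. It does not fall when $M$ is bounded, where the saving is in step 3. The last row is attained whenever $\X$ and $\Y$ are invertible, since a deflation lowers the rank of $\mS_a$ by at most one. In that row, the variant of Section~\ref{sec:additional} takes $O(n^3\log n)$ operations. Substituting the exact updating methods reviewed in Section~\ref{sec:eig} for Algorithm~\ref{alg:tracker} would give $O(n^3\log^2n)$, or $O(n^3\log n)$ with randomization and a genericity assumption. Power and Lanczos iterations are another option, but their iteration counts depend on the spectral gaps, and the bounds above do not.

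These results are operation counts in the model of Section~\ref{sec:nomenclature}. I have not implemented the algorithms, and I make no claim about timings or floating-point stability. Exact fast Cauchy multiplication is numerically delicate, so Section~\ref{sec:additional} is the more natural starting point for software. Equation~\eqref{eq:r_rec} depends on orthogonality relations that rounding may erode. If that is a concern, or if $A<m$, line~\ref{ln:r} can be replaced by Equation~\eqref{eq:step3}. This costs $O(KA^2)$ operations in total and leaves Corollary~\ref{cor:total} intact.

\section{Conclusion}\label{sec:conclusion}
IKPLS need not form and decompose a new kernel for each component. Algorithm~\ref{alg:main} returns the same model for every shape of the data (Theorem~\ref{thm:correct}) and replaces the product $A\cdot\min(K,M)$ in the operation count by a sum (Theorem~\ref{thm:runtime}). All components are thus available within the order of cost of one least squares fit (Corollary~\ref{cor:total}). The main tool is an eigendecomposition update of quadratic amortized cost (Proposition~\ref{prop:tracker_runtime}), and the rotations follow from a short recurrence (Proposition~\ref{prop:r}).

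The case excluded by \citet{engstrom2026} is also resolved. After the original step 2, a $\Y$ loading can require $\Omega(KM)$ operations (Proposition~\ref{prop:lower}). After the new and cheaper step 2, it takes $\Theta(M)$ for all $K$ and $M$.

\begin{thebibliography}{99}

\bibitem[Bentley and Saxe(1980)]{bentley1980}
Bentley, J.L., Saxe, J.B., 1980. Decomposable searching problems I. Static-to-dynamic transformation. J. Algorithms 1, 301--358.

\bibitem[Bischof and Van Loan(1987)]{bischof1987}
Bischof, C., Van Loan, C., 1987. The WY representation for products of Householder matrices. SIAM J. Sci. Stat. Comput. 8, s2--s13.

\bibitem[Bischof et~al.(2000)]{bischof2000}
Bischof, C.H., Lang, B., Sun, X., 2000. A framework for symmetric band reduction. ACM Trans. Math. Softw. 26, 581--601.

\bibitem[van den Brand et~al.(2026)]{brand2026}
van den Brand, J., Karczmarz, A., Patel, A., 2026. Dynamic distances without matrix inverse. arXiv:2610.28573.

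\bibitem[Bunch et~al.(1978)]{bunch1978}
Bunch, J.R., Nielsen, C.P., Sorensen, D.C., 1978. Rank-one modification of the symmetric eigenproblem. Numer. Math. 31, 31--48.

\bibitem[Dayal and MacGregor(1997)]{dayal1997}
Dayal, B.S., MacGregor, J.F., 1997. Improved PLS algorithms. J. Chemometrics 11, 73--85.

\bibitem[Engstr{\o}m(2026)]{engstrom2026}
Engstr{\o}m, O.-C.G., 2026. Improving Improved Kernel PLS. arXiv:2607.16138.

\bibitem[Fern\'andez-Mendui\~na et~al.(2024)]{fernandez2024}
Fern\'andez-Mendui\~na, S., Pavez, E., Ortega, A., 2024. Fast DCT+: A family of fast transforms based on rank-one updates of the path graph. arXiv:2409.08970.

\bibitem[Frandsen and Sankowski(2011)]{frandsen2011}
Frandsen, G.S., Sankowski, P., 2011. Dynamic normal forms and dynamic characteristic polynomial. Theor. Comput. Sci. 412, 1470--1483.

\bibitem[Gandhi and Rajgor(2017)]{gandhi2017}
Gandhi, R., Rajgor, A., 2017. Updating singular value decomposition for rank one matrix perturbation. arXiv:1707.08369.

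\bibitem[Gerasoulis(1988)]{gerasoulis1988}
Gerasoulis, A., 1988. A fast algorithm for the multiplication of generalized Hilbert matrices with vectors. Math. Comp. 50, 179--188.

\bibitem[Golub and Van Loan(2013)]{golub2013}
Golub, G.H., Van Loan, C.F., 2013. Matrix Computations, 4th ed. Johns Hopkins University Press.

\bibitem[Gragg and Harrod(1984)]{gragg1984}
Gragg, W.B., Harrod, W.J., 1984. The numerically stable reconstruction of Jacobi matrices from spectral data. Numer. Math. 44, 317--335.

\bibitem[Gu and Eisenstat(1994)]{gu1994}
Gu, M., Eisenstat, S.C., 1994. A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem. SIAM J. Matrix Anal. Appl. 15, 1266--1276.

\bibitem[Hestenes and Stiefel(1952)]{hestenes1952}
Hestenes, M.R., Stiefel, E., 1952. Methods of conjugate gradients for solving linear systems. J. Res. Natl. Bur. Stand. 49, 409--436.

\bibitem[H\"oskuldsson(1988)]{hoskuldsson1988}
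H\"oskuldsson, A., 1988. PLS regression methods. J. Chemometrics 2, 211--228.

\bibitem[de Jong and ter Braak(1994)]{dejong1994}
de Jong, S., ter Braak, C.J.F., 1994. Comments on the PLS kernel algorithm. J. Chemometrics 8, 169--174.

\bibitem[Lang(1993)]{lang1993}
Lang, B., 1993. A parallel algorithm for reducing symmetric banded matrices to tridiagonal form. SIAM J. Sci. Comput. 14, 1320--1338.

\bibitem[Liland et~al.(2020)]{liland2020}
Liland, K.H., Stefansson, P., Indahl, U.G., 2020. Much faster cross-validation in PLSR-modelling by avoiding redundant calculations. J. Chemometrics 34, e3201.

\bibitem[Lindgren et~al.(1993)]{lindgren1993}
Lindgren, F., Geladi, P., Wold, S., 1993. The kernel algorithm for PLS. J. Chemometrics 7, 45--59.

\bibitem[R\"annar et~al.(1994)]{rannar1994}
R\"annar, S., Lindgren, F., Geladi, P., Wold, S., 1994. A PLS kernel algorithm for data sets with many variables and fewer objects. Part 1: Theory and algorithm. J. Chemometrics 8, 111--125.

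\bibitem[Sch\"onhage(1972)]{schonhage1972}
Sch\"onhage, A., 1972. Unit\"are Transformationen gro{\ss}er Matrizen. Numer. Math. 20, 409--417.

\bibitem[Strassen(1969)]{strassen1969}
Strassen, V., 1969. Gaussian elimination is not optimal. Numer. Math. 13, 354--356.

\bibitem[Wold et~al.(1984)]{wold1984}
Wold, S., Ruhe, A., Wold, H., Dunn, W.J., 1984. The collinearity problem in linear regression. The partial least squares (PLS) approach to generalized inverses. SIAM J. Sci. Stat. Comput. 5, 735--743.

\end{thebibliography}

\end{document}
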